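# Optimal Relaxation Time of the One-Dimensional Ising Model under Globally Lifted Spin-Flip Dynamics of Range $R$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the violation of detailed balance can accelerate single-spin-flip dynamics of the zero-field ferromagnetic Ising chain with a global auxiliary variable. The flip rates are at most one and spatially periodic. They depend on the auxiliary variable and on the spins within distance $R$. The auxiliary variable takes finitely many values and is independent of the spins in equilibrium, but it may be switched by any nonlocal rule. Let $\xi\ge1$ be the correlation length. We prove that, in the thermodynamic limit, the smallest possible $L^2$ relaxation time is of order $\xi^2$ for $R\le\xi^{1/2}$, of order $\xi^3/R^2$ for $\xi^{1/2}\le R\le\xi$, and of order $\xi$ for $R\ge\xi$. In particular, no rule of fixed range in this class brings the dynamical exponent of the slowest mode below 2. The optimal order is attained under the skew detailed balance condition with at most twelve auxiliary states.

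**Keywords:** Markov chain Monte Carlo, Ising model, lifting, skew detailed balance condition, dynamical critical exponent

## 1. Introduction

A Markov chain Monte Carlo method has to leave its target distribution stationary. The detailed balance condition (DBC) is the usual way to arrange this, but it makes local algorithms move diffusively. Lifting avoids this by adding an auxiliary variable that remembers a direction of motion [1, 2]. Turitsyn, Chertkov and Vucelja [3] gave a general recipe for it, the skew detailed balance condition (SDBC). They, and Fernandes and Weigel [4], observed a large acceleration in the mean-field Ising model.

For a lattice model, efficiency is summarized by the exponent $z$ in the relation $\tau\sim\xi^z$ between the relaxation time and the correlation length. Glauber dynamics of the Ising chain has $z=2$ [5, 6]. Masaoka, Soejima and Watanabe [7] proved $z\ge2$ for local Ising dynamics in higher dimensions, assuming DBC. Without DBC, the general limit is that lifting gains at most about a square root [2], which leaves room for $z=1$. This gain does occur for random walks [1, 8].

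Two lines of work on the irreversible Ising chain are closest to ours. Sakai and Hukushima [9] attached one auxiliary spin to the chain, fixed nearest-neighbour flip rates satisfying SDBC, and compared three rules for switching the auxiliary spin. For one rule, a closure approximation supported by simulations gave $z=1$ for the magnetization density. They noted that SDBC also leaves freedom in the flip rates themselves. Separately, directed nearest-neighbour rates without an auxiliary variable were studied by Künsch [10], Godrèche [11], and Godrèche and Luck [12]. In the solvable case, irreversibility adds a uniform drift and leaves the damping of each spin Fourier mode unchanged. We know of no earlier bound beyond $z\ge1$ for general irreversible rates on the chain.

In this paper we optimize over all periodic flip rates that are bounded by one and have range $R$. We also optimize over all finite global auxiliary variables that are independent of the spins in equilibrium, and over all rules for switching them. For $R=\xi^\kappa$, the best exponent of the $L^2$ relaxation time in the thermodynamic limit is

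$$
z=\begin{cases}2,&0\le\kappa\le1/2,\\ 3-2\kappa,&1/2\le\kappa\le1,\\ 1,&\kappa\ge1.\end{cases}\tag{1.1}
$$

The reason is that stationarity forces all isolated domain walls to have nearly the same velocity. A wall can move ballistically relative to the others when two more walls accompany it within distance $R$, and such triples have relative weight $(R/\xi)^2$.

In §2 we define the dynamics and state the theorem. The lower bound is proved in §3, and a matching dynamics is constructed in §4. The scope of the result is discussed in §5.

## 2. Glauber Dynamics and Its Extensions

### 2.1 Ising model in one dimension

Let $\pi_N$ be the Gibbs distribution of $\mathcal H=-J\sum_j\sigma_j\sigma_{j+1}$, with $J>0$, on a ring of $N$ spins at inverse temperature $\beta$. Expectations in the infinite chain are written $\langle\cdot\rangle$. We put

$$
\theta=\tanh\beta J=e^{-1/\xi},\qquad q=e^{-2\beta J},\qquad p=\frac{q}{1+q}=\frac{1-\theta}{2}.
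$$

We assume $\xi\ge1$, so that $p$, $q$ and $1/\xi$ are of the same order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A *wall* is a bond with opposite spins, and a *domain* is a maximal interval of equal spins. In the infinite chain, bonds are walls independently with probability $p$. On the ring this law is conditioned on an even number of walls, an event of probability at least $1/2$.

Let $F_j$ flip the spin at $j$, and let $\nabla_jf=f\circ F_j-f$. A flip is either a *hop*, which moves one wall, or a *pair flip*, which creates or annihilates two adjacent walls.

### 2.2 Transition rates and balance condition

Fix integers $R\ge1$ and $\ell\ge1$. A *table* is a family $w=(w_j)$ of functions $w_j(\sigma_{j-R},\dots,\sigma_{j+R})\in[0,1]$ that has period $\ell$ in $j$. The tables form a finite-dimensional cube $\mathcal K$.

A *dynamics of range $R$* consists of a period $\ell$ and, for each large multiple $N$ of $\ell$, a Markov chain on pairs $(\sigma,\varepsilon)$ with generator

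$$
\mathcal Lf=\sum_jw_j^\varepsilon(\sigma)\nabla_jf+\sum_{\varepsilon'}\lambda(\sigma;\varepsilon,\varepsilon')\,[f(\sigma,\varepsilon')-f(\sigma,\varepsilon)].\tag{2.1}
$$

We impose two conditions.

(a) The variable $\varepsilon$ ranges over a finite set, and each $w^\varepsilon$ belongs to $\mathcal K$.

(b) The distribution $\pi_N\otimes\nu$ is stationary for some strictly positive distribution $\nu$.

The period may depend on $\xi$ and $R$, but not on $N$. In this sense $\varepsilon$ is a global variable. Everything else may depend on $N$, and the rates $\lambda\ge0$ may be arbitrarily large and nonlocal.

SDBC is the additional requirement that, for some involution $\varepsilon\mapsto-\varepsilon$,

$$
w_j^\varepsilon(\sigma)\pi_N(\sigma)=w_j^{-\varepsilon}(F_j\sigma)\pi_N(F_j\sigma).\tag{2.2}
$$

With a suitable unit of time, the three dynamics of Ref. [9] and the directed dynamics of Refs. [10–12] satisfy (a) and (b) with $R=\ell=1$.

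### 2.3 Relaxation time

As in Ref. [8], the relaxation time is

$$
\tau_N=\inf\{t:\ \|e^{t\mathcal L}f\|\le e^{-1}\|f\|\ \text{ for all } f \text{ of mean zero}\},
$$

where the norm is that of $L^2(\pi_N\otimes\nu)$. For heat-bath Glauber dynamics, $\tau_N=(1-\tanh2\beta J)^{-1}\le C\xi^2$ [5, 6]. We define

$$
T(\xi,R)=\max\bigl\{\xi,\ \min\{\xi^2,\ \xi^3/R^2\}\bigr\}.
$$

**Theorem.** *Let $\xi\ge1$ and $R\ge1$.*

*(i) Every dynamics of range $R$, as defined in §2.2, satisfies $\liminf_{N\to\infty}\tau_N\ge c\,T(\xi,R)$.*

*(ii) There is a dynamics of range $R$ that satisfies SDBC, has at most twelve values of $\varepsilon$, and has $\tau_N\le C\,T(\xi,R)$ for all large multiples $N$ of its period.*

### 2.4 Flux of spin flips

The *flux* of a set of transitions is their mean number per unit time in equilibrium. Consider the event that $m$ given bonds are all walls. Its probability is at most $2p^m$, and it is left at rate at most $2m$. By stationarity,

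$$
\text{flux into the event}=\text{flux out of the event}\le4mp^m.\tag{2.3}
$$

Taking $m=1$, the flips of a given spin have flux at most $Cp$. The autocorrelation of that spin at time $t$ is therefore at least $1-Cpt$, and so

$$
\tau_N\ge c\xi.\tag{2.4}
$$

The same estimate bounds the Dirichlet form of $\sum_j\sigma_j$ by $CNp$, while its variance is at least $cN/p$ for large $N$. Under DBC the variational principle then gives $\tau_N\ge c\xi^2$ for every $R$. A long range is thus of no use without irreversibility.

## 3. Lower Bound for Irreversible Dynamics

In this section we prove part (i). We put

$$
r=R+2,\qquad \Gamma=p^2+r^2p^3.
$$

Let $c_0$ be a small absolute constant. If $rp>c_0$, then $T\le C\xi$ and Eq. (2.4) suffices. We therefore assume $rp\le c_0$ and show that $\liminf\tau_N\ge c/\Gamma$. Together with Eq. (2.4), this gives (i).

### 3.1 Filtered spins and wall velocities

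We first consider a single table $w$ on the infinite chain. Define

$$
w_j^*(\sigma)=w_j(F_j\sigma)\,e^{-2\beta J\sigma_j(\sigma_{j-1}+\sigma_{j+1})},
$$

$$
L^w=\sum_jw_j\nabla_j,\qquad A^w=\frac12\sum_j(w_j-w_j^*)\nabla_j.
$$

The substitution $\sigma\to F_j\sigma$ gives $\langle A^wf\rangle=\langle L^wf\rangle$ for local $f$. We call $w$ *balanced* if this quantity vanishes for all local $f$. Equation (2.3) also holds for balanced tables.

Consider a configuration with a single wall, with spin $s=\pm$ on its left. Let $v_j^s\in[-1,1]$ be the rate at which this wall hops to the right across site $j$, minus the rate of the reverse hop. The coefficients of these two hops in $A^w$ are $v_j^s/2$ and $-v_j^s/2$. We set

$$
v=v_0^+,\qquad u_j^s=v_j^s-v,\qquad \omega=\max_{j,s}|u_j^s|.
$$

Next we filter out short domains. Let $\phi(d)$ equal $-1$ for $d\le r$, equal $1$ for $d\ge2r$, and be linear in between. If $d_x$ is the length of the domain containing $x$, we put

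$$
\psi_x=\sigma_x\,\phi(d_x).
$$

This variable is odd under spin reversal and depends only on spins within distance $2r$ of $x$.

Suppose that a pair flip at $j\ne x$ changes $\psi_x$. In the configuration that contains the pair, the domain of $x$ is then shorter than $2r$ and ends at a wall of the pair. Its other end is a third wall. There are $O(r^2)$ choices for these three bonds. Applying Eq. (2.3) with $m=3$, and with $m=2$ for $j=x$, we find

$$
\text{flux of pair flips that change }\psi_x\ \le\ C\Gamma.\tag{3.1}
$$

This holds both for balanced tables and for the chain (2.1).

The deviation from a rigid translation is measured by

$$
Z_x^w=A^w\psi_x+\frac v2(\psi_{x+1}-\psi_{x-1}).\tag{3.2}
$$

It is linear in $w$ and depends only on the spins in the window $[x-4r,x+4r]$. Let $\chi_x^s$ be the indicator of $\{\sigma_{x-1}=s,\ \sigma_{x+1}=-s\}$. We claim that, for balanced $w$,

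$$
Z_x^w=u_x^+\chi_x^+-u_x^-\chi_x^-+Y_x,\qquad \langle|Y_x|\rangle\le C(\Gamma+\omega rp^2).\tag{3.3}
$$

By Eq. (3.1), pair flips contribute at most $C\Gamma$ to $\langle|Y_x|\rangle$. Let $H$ be the rest of $Y_x$, and let $I$ be the event that a wall is adjacent to $x$. The probability of at least $m$ walls in the window is at most $(8rp)^m$. Jointly with $I$, it is at most $2p(8rp)^{m-1}$. We distinguish three cases according to the number of walls in the window.

*At most one wall.* Here $\psi_y=\sigma_y$ for $|y-x|\le1$, and only a hop across $x$ changes $\psi_x$. If $\chi_x^s=1$, that hop contributes $sv_x^s$, and the last term of Eq. (3.2) is $-sv$. Otherwise both terms vanish. Hence $H=0$.

*At least three walls.* Only the hops of the two end walls of the domain of $x$ change $\psi_x$. Their coefficients are at most $1/2$ in absolute value. Off $I$, each of them changes $\psi_x$ by at most $2/r$, and the other terms of $H$ vanish. Thus $|H|\le C/r$ off $I$ and $|H|\le C$ on $I$. This case contributes at most $Cr^2p^3$.

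*Exactly two walls.* They enclose a domain $D$ of length $d$. Let $s$ be the spin outside $D$. For $|y-x|\le1$,

$$
\psi_y=s\,[1-(1+\phi(d))\mathbf 1_D(y)],
$$

and this formula for $\psi_x$ remains valid after a hop of either wall. If $d<r$, the factor $1+\phi$ vanishes before and after the hop, so $|H|\le\omega\mathbf 1_I$.

If $d\ge r$, each relevant hop has the rate of a single wall, so its coefficient is $\pm(v+u_j^{\pm})/2$. The terms of $H$ containing $u$ are $O(\omega/r)$ off $I$ and $O(\omega)$ on $I$. The terms containing $v$ cancel off $I$, because the two right hops change $d$ by $+1$ and $-1$, and so do the two left hops. On $I$ we replace $\phi(d\pm1)$ by $\phi(d)$, with an error $O(1/r)$. The changes of $\mathbf 1_D(x)$ under right hops, minus those under left hops, add up to $\mathbf 1_D(x-1)-\mathbf 1_D(x+1)$. This cancels the last term of Eq. (3.2).

The two-wall case therefore contributes at most $C(\omega rp^2+p^2)$, and Eq. (3.3) is proved.

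### 3.2 Common velocity of domain walls

We now use the stationarity of one-point and two-point functions to bound $\omega$ for a balanced table. Put $\bar Y=\max_x\langle|Y_x|\rangle$. Since $\langle Z_x^w\rangle=0$ and $\langle\chi_x^s\rangle=p(1-p)$, Eq. (3.3) gives

$$
|u_x^+-u_x^-|\le C\bar Y/p.\tag{3.4}
$$

For $y\ge x+6r$, no flip changes both $\psi_x$ and $\psi_y$. Hence $\langle A^w(\psi_x\psi_y)\rangle=0$ implies

$$
\langle\psi_yZ_x^w\rangle+\langle\psi_xZ_y^w\rangle=0,
$$

where the terms containing $v$ have cancelled by translation invariance of $\langle\cdot\rangle$.

By the Markov property and spin-reversal symmetry, the conditional mean of $\psi_y$, given the spins up to site $x+4r$, is

$$
\langle\psi_0\sigma_{2r}\rangle\,\theta^{y-x-6r}\,\sigma_{x+4r}.
$$

The reflected formula holds for $\psi_x$, and $\langle\psi_0\sigma_{2r}\rangle\ge1-8rp>0$. Dividing by the common factor, we obtain

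$$
\langle\sigma_{x+4r}Z_x^w\rangle+\langle\sigma_{y-4r}Z_y^w\rangle=0.
$$

By periodicity this holds for all $x$ and $y$. Substituting Eq. (3.3) yields

$$
p(1-p)\,\theta^{4r-1}\,\bigl|(u_y^++u_y^-)-(u_x^++u_x^-)\bigr|\le2\bar Y.\tag{3.5}
$$

We have $\theta^{4r-1}\ge1/2$ and $u_0^+=0$. Equations (3.3)–(3.5) therefore give $\omega\le C\Gamma/p+C\omega rp$. For small $c_0$ the last term is absorbed into the left side. We conclude that every balanced table satisfies

$$
\omega\le C\Gamma/p,\qquad \langle|Z_x^w|\rangle\le C\Gamma.\tag{3.6}
$$

Thus isolated walls of both signs have the same velocity everywhere, up to an error $O(1/\xi+R^2/\xi^2)$.

### 3.3 Averaging over the auxiliary variable

The individual tables $w^\varepsilon$ need not be balanced. We show that their time averages become balanced as $N\to\infty$.

Run the chain (2.1) in equilibrium and denote its expectation by $\mathbb E$. For fixed $h>0$, put

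$$
\bar w=\frac1h\int_0^hw^{\varepsilon(t)}\,dt\in\mathcal K.
$$

Under $\pi_N$, the frequency of each local spin pattern, at each position modulo $\ell$, converges in probability to its infinite-chain value. Let $f$ be a local function, and let $\bar f$ be the average of its $N/\ell$ translates by multiples of $\ell$. It follows that

$$
\bar f\to\langle f\rangle,\qquad L^w\bar f\to\langle L^wf\rangle,\qquad \frac1N\sum_x|Z_x^w|\to\frac1\ell\sum_{x=1}^{\ell}\langle|Z_x^w|\rangle.\tag{3.7}
$$

Only finitely many patterns are involved, with coefficients bounded on $\mathcal K$. Hence the supremum of each error over $w\in\mathcal K$ tends to zero in mean.

The difference

$$
\bar f(\sigma(h))-\bar f(\sigma(0))-\int_0^hL^{w^{\varepsilon(t)}}\bar f(\sigma(t))\,dt
$$

is a martingale increment. The jumps have size $O(1/N)$ and total rate at most $N$, so its variance tends to zero. By Eq. (3.7), $\langle L^{\bar w}f\rangle\to0$ in probability.

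Apply this to the countably many indicators of local patterns. Every limit point of the law of $\bar w$ on the compact set $\mathcal K$ is then supported on balanced tables. The last limit in Eq. (3.7) is continuous in $w$, so Eq. (3.6) gives

$$
\limsup_{N\to\infty}\ \mathbb E\,\frac1N\sum_x\bigl|Z_x^{\bar w}(\sigma(0))\bigr|\le C\Gamma.\tag{3.8}
$$

### 3.4 Time evolution in a moving frame

Fix a smooth even probability density $G$ supported in $[-1,1]$, and put $g(x)=pG(px)$. For $X\in\mathbb R/N\mathbb Z$ we define

$$
f(\sigma,X)=\sum_xg(x-X)\psi_x,\qquad f_0(\sigma,X)=\sum_xg(x-X)\sigma_x.
$$

Both functions are bounded by $C$. Let $X(0)$ be uniform and independent of the chain, and let $dX/dt=v^{\varepsilon(t)}$, the velocity $v$ of the current table.

The process $(\sigma,\varepsilon,X)$ is stationary. By condition (b), its time reversal has flip rates $(w_j^\varepsilon)^*$ and velocity $-v^\varepsilon$. Following Lyons and Zheng [13], we subtract the Dynkin formulas for the two time directions. The increment $\Delta f$ over $[0,t]$ becomes

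$$
\Delta f=\frac12(M-M^*)+\int_0^t\bigl(A^{w^\varepsilon}+v^\varepsilon\partial_X\bigr)f\,dt'.\tag{3.9}
$$

Here $M$ and $M^*$ are forward and backward martingale increments. Each has variance $t\,\mathbb E\sum_jw_j^\varepsilon(\nabla_jf)^2$.

We first bound this variance. For a hop, $\sum_x|\nabla_j\psi_x|\le2+4r\cdot(2/r)=10$, so $|\nabla_jf|\le Cp$. At most $C/p$ sites are relevant, each with flux at most $Cp$. Hops therefore contribute at most $Cp^2t$. For pair flips we use

$$
(\nabla_jf)^2\le C\sum_xg(x-X)\,|\nabla_j\psi_x|
$$

and Eq. (3.1). The variance is thus at most $C\Gamma t$.

By summation by parts and Taylor's formula, the integrand in Eq. (3.9) equals

$$
\sum_xg(x-X)Z_x^{w^\varepsilon}+O(p^2).
$$

Divide $[0,t]$ into intervals of length $h$, and freeze $\sigma$ and $X$ at the start of each. The mean error per interval is at most $C'h^2$, with $C'$ independent of $N$ and $h$. Indeed, the sum involves a fixed number of spins, each flipping at rate at most one, and $|v^\varepsilon|\le1$.

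By linearity in $w$, the frozen sum integrates over the first interval to $h\sum_xg(x-X(0))Z_x^{\bar w}(\sigma(0))$. We take absolute values, average over $X(0)$, and apply Eq. (3.8). By stationarity the same bound holds on every interval. Letting $N\to\infty$ and then $h\to0$, we obtain

$$
\limsup_{N\to\infty}\mathbb E|\Delta f|\le C(\sqrt{\Gamma t}+\Gamma t).
$$

Since $\psi_x\ne\sigma_x$ requires two walls within distance $2r$, we have $\mathbb E|f-f_0|\le Cr^2p^2$. As $f_0$ is bounded,

$$
\limsup_{N\to\infty}\mathbb E(\Delta f_0)^2\le C\bigl(\sqrt{\Gamma t}+\Gamma t+c_0^2\bigr).\tag{3.10}
$$

It remains to remove the frame. As in the examples of rotation on a circle in Ref. [8], we use observables that are insensitive to a rigid shift. For $k\in(2\pi/N)\mathbb Z$, put

$$
\hat\sigma_k=N^{-1/2}\sum_xe^{-ikx}\sigma_x.
$$

The Fourier coefficients of $f_0(\sigma,\cdot)$ are $N^{-1/2}\hat G(k/p)\hat\sigma_k$, where $\hat G(y)=\int G(x)\cos(xy)\,dx\ge1/2$ for $|y|\le1$. The shift $X(t)-X(0)$ changes only their phases. Averaging over $X(0)$ with Parseval's identity gives

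$$
\mathbb E(\Delta f_0)^2\ge\frac1{4N}\sum_{0<k<p}\mathbb E\bigl(|\hat\sigma_k(t)|-|\hat\sigma_k(0)|\bigr)^2.\tag{3.11}
$$

These amplitudes have large equilibrium fluctuations. To see this, write

$$
(e^{ik}-\theta)\hat\sigma_k=N^{-1/2}\sum_xe^{-ikx}(\sigma_{x+1}-\theta\sigma_x).
$$

In the infinite chain, the variables $\sigma_{x+1}-\theta\sigma_x$ are bounded martingale differences with conditional variance $1-\theta^2$. On the ring we may discard $\lceil N^{1/4}\rceil$ consecutive spins, after which the two laws differ by $o(1)$ in total variation.

A martingale sum with uniformly small terms is asymptotically normal if its total conditional variance converges to a constant [14]. Hence, as $N\to\infty$ and $k$ tends to a point of $(0,p)$, the mode $\hat\sigma_k$ tends in law to a rotation-invariant complex Gaussian. Its variance is $(1-\theta^2)/|e^{ik}-\theta|^2\ge c/p$. Fatou's lemma now gives

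$$
\liminf_{N\to\infty}\frac1N\sum_{0<k<p}\operatorname{Var}|\hat\sigma_k|\ge c.\tag{3.12}
$$

Take $t=c'/\Gamma$. Suppose that, for infinitely many $N$, all these amplitudes have normalized autocorrelation at most $1/e$ at time $t$. Each expectation in Eq. (3.11) is then at least $\operatorname{Var}|\hat\sigma_k|$. For small absolute constants $c'$ and $c_0$, Eqs. (3.10) and (3.12) contradict each other.

Thus, for every large $N$, some $|\hat\sigma_k|$ with $0<k<p$ has not relaxed by time $c'/\Gamma$. This proves part (i).

## 4. Construction of an Optimal Dynamics

In this section we prove part (ii). The dynamics attaches a pair of walls to a wall, carries the resulting triple to the next wall, and annihilates two walls there. The transport uses directed cycles, as in the lifted walk of Ref. [1].

### 4.1 Blocks and cells

We now redefine $r=\lfloor\min\{R/3,\ c_1/q\}\rfloor$, where $c_1$ is a small absolute constant. If $R\le\xi^{1/2}$ or $r<20$, then $T\ge c\xi^2$ and Glauber dynamics suffices. Otherwise $\xi^3/r^2\le CT$, so it is enough to achieve $\tau_N\le C\xi^3/r^2$.

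Let $\ell$ be the largest multiple of $2r$ with $\ell q\le1/2$. For small $c_1$ we have $\ell q\ge1/4$ and $\ell\ge64r$.

A *block* consists of $\ell$ consecutive bonds, labelled $1,\dots,\ell$, with its two end spins frozen. Its state is the set $\eta$ of walls. The parity of $|\eta|$ is fixed, and the equilibrium law is $\mu(\eta)\propto q^{|\eta|}$. Until §4.5, norms and adjoints refer to $L^2(\mu)$.

We cut the block into *segments* of $r$ bonds and group the segments into *cells* in two ways:

$$
\text{partition 1: }(1,2),(3,4),\dots;\qquad \text{partition 2: }(1),(2,3),\dots,(\ell/r).
$$

The *root* $\rho_i\eta$ is obtained as follows. In each cell of partition $i$, keep only the first wall if the cell has an odd number of walls, and keep none otherwise.

Let $\Pi_i$ be the conditional expectation given $\rho_i\eta$, viewed also as a Markov kernel. A configuration contains its root, and $(1+q)^\ell<2$. Therefore

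$$
\Pi_i(\eta,\zeta)\ge\tfrac12\,q^{|\zeta|-|\rho_i\zeta|}\qquad\text{whenever }\rho_i\eta=\rho_i\zeta.\tag{4.1}
$$

We shall define three generators $L_1,L_2,L_3$ on the block. Each of them, and each adjoint, preserves $\mu$ and has rates at most one and range at most $3r\le R$.

### 4.2 Creation and removal of short domains

For $i=1,2$, the generator $L_i$ acts independently in the cells of partition $i$. Label the bonds of a cell $1,\dots,n$, where $n\le2r$. Let $\eta$ be a set of walls in the cell with last wall $x_0$, taking $x_0=0$ if $\eta$ is empty. Write $(x,y)$ for $\eta\cup\{x,y\}$, where $x_0<x<y$.

For each $x=x_0+1,x_0+3,\dots$ with $x<n$, take the cycle of single flips

$$
\eta\to(x,x+1)\to\cdots\to(x,n)\to(x+1,n)\to\cdots\to(x+1,x+2)\to\eta.
$$

For $x=n-1$ this means $\eta\to(n-1,n)\to\eta$. The first step has rate $q^2$ and the others have rate one. The flux is constant around each cycle, so $\mu$ is preserved. The adjoint runs the cycles backwards.

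A cell configuration with at least two walls occurs exactly once as some $(x,y)$ in these cycles. It thus has exactly one move of rate one. In every configuration, the remaining moves are at most $r$ creations at distinct sites. The root is conserved.

We claim that $B=e^{tL_i}$ satisfies

$$
B\Pi_i=\Pi_iB=\Pi_i,\qquad \|B-\Pi_i\|\le\tfrac12\qquad(t\ge\ell).\tag{4.2}
$$

Given the root, the cells are independent. It suffices to treat one cell with a fixed root, at $t=\ell$.

In either time direction, a creation occurs before time $\ell$ with probability at most $\ell rq^2\le rq$. Without creations, a configuration other than the root loses two walls within $4r$ steps. These steps take longer than $\ell$ with probability at most $4r/\ell\le16rq$.

Let $Q$ be multiplication by the indicator of the root. Split $B-Q$ into three kernels, according to whether the number of walls increases, decreases or stays the same. The first kernel, the adjoint of the second, and the third have absolute row sums at most $Crq$. All three kernels and their adjoints have absolute row sums at most one.

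By the Cauchy–Schwarz inequality, the squared norm of a kernel is at most its largest absolute row sum times that of its adjoint. Hence $\|B-Q\|\le C\sqrt{rq}$. The root has conditional probability at least $1-Crq$, so $\|Qf\|\le C\sqrt{rq}\,\|f\|$ when $f$ has conditional mean zero. Equation (4.2) follows for small $c_1$.

### 4.3 Transport of triples

A *shape* is a pair $(a,b)$ with $a\in\{2,4,\dots\}$, $b\in\{4,8,\dots\}$ and $a+b+3\le r$. There are at least $cr^2$ shapes. Given a shape and a position $y$, let $[i,j,k]$ denote the triple of walls $\{y+i,\ y+a+j,\ y+a+b+k\}$. Consider the loop of eight hops

$$
\begin{aligned}
&[0,0,1]\to[0,1,1]\to[1,1,1]\to[1,1,2]\Rightarrow[1,1,3]\\
&\qquad\to[0,1,3]\to[0,0,3]\to[0,0,2]\Rightarrow[0,0,1].
\end{aligned}\tag{4.3}
$$

The first double arrow of loop $y$ is the reverse of the second double arrow of loop $y+1$.

Fix the set $\eta_0$ of all other walls. We call $y$ *admissible* if $[y,y+a+b+3]$ lies in the block and $\eta_0$ has no wall in $[y-r,\ y+a+b+3]$. For each maximal run of admissible $y$, join the loops and delete the opposite double arrows. The result is one directed cycle, which we call a *track*. On a track the triple travels to the right, turns, and travels back.

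The generator $L_3$ performs every step of every track at rate one. It also annihilates adjacent walls at rate one and creates them at rate $q^2$. Since $\mu$ is constant on each track, $L_3$ preserves $\mu$.

The two gaps of a triple determine its shape, so a triple in a given configuration lies on at most one track. Two different triples lying on tracks cannot share a wall, because the one on the right needs $r$ empty bonds to its left. All rates of $L_3$ and $L_3^*$ are therefore at most one. Their range is at most $2r+4\le3r$.

Call $\eta$ *sparse* if $\rho_1\eta=\rho_2\eta=\eta$. The gaps of a sparse configuration exceed $r$, and a configuration whose gaps are all at least $2r$ is sparse. Put

$$
P=e^{tL_3}\quad(10\ell\le t\le11\ell),\qquad K_{ij}=\Pi_iP\Pi_j\quad(i,j=1,2).
$$

Let $\eta$ be sparse, and let $\eta'$ be obtained from it by deleting two consecutive walls $x<x'$. We claim that

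$$
K_{ij}(\eta,\eta)\ge c,\qquad \sum_{i,j}K_{ij}(\eta,\eta')\ge c(rq)^2.\tag{4.4}
$$

Realize creations by Poisson clocks of rate $q^2$ at each site. With probability at least $e^{-11(\ell q)^2}\ge c$, none of them rings during $P$. We condition on this event. Then $\eta$ does not move, and Eq. (4.1) gives the first bound.

For the second bound, choose $i$ so that the segment of $x$ is the first of a two-segment cell. For each shape, $\Pi_i$ takes $\eta$ to $\eta\cup\{x+a,\ x+a+b+1\}$ with probability at least $q^2/2$. This is the vertex $[0,0,1]$ of loop $y=x$, with $\eta_0=\eta\setminus\{x\}$. The run of admissible $y$ continues up to $y_*=x'-a-b-4\ge x$.

The triple follows its track, and no other move is possible, until it reaches the vertex $[1,1,3]$ of loop $y_*$. This takes at most $3\ell+1$ steps. Its third wall is then at $x'-1$, and the next move annihilates that wall together with $x'$ with probability $1/2$. By Markov's inequality, all these steps are completed by time $10\ell$ with probability at least $1/2$.

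What remains is $\eta'\cup\{x_1,x_2\}$, where $x_1=y_*+1$ and $x_2=x_1+a$. These two walls are more than $r$ away from every wall of $\eta'$, so no further move occurs.

Choose $j$ so that the segment of $x_2$ is the last of its cell. That cell contains $x_1$, $x_2$ and at most one other wall, which lies to their left. The root is therefore $\eta'$, and $\Pi_j$ reaches it with probability at least $1/2$. Summing over the shapes proves Eq. (4.4).

### 4.4 Relaxation in a block

Define

$$
\mathcal D(f)=(rq)^{-2}\sum_{i,j}\bigl(\|f\|^2-\|K_{ij}f\|^2\bigr).
$$

We first show that, for either parity of the block,

$$
\operatorname{Var}_\mu f\le C\,\mathcal D(f).\tag{4.5}
$$

Every Markov kernel $K$ that preserves $\mu$ satisfies

$$
\begin{aligned}
\|f\|^2-\|Kf\|^2&=\sum_\eta\mu(\eta)\operatorname{Var}_{K(\eta,\cdot)}f\\
&\ge\sum_{\eta,\zeta}\mu(\eta)K(\eta,\eta)K(\eta,\zeta)\,[f(\eta)-f(\zeta)]^2.
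\end{aligned}
$$

With $K=K_{ij}$ and Eq. (4.4), this gives

$$
\sum_{\eta\text{ sparse}}\ \sum_{\eta'}\mu(\eta)\,[f(\eta)-f(\eta')]^2\le C\mathcal D(f),\tag{4.6}
$$

where $\eta'$ runs over the deletions of two consecutive walls. With $K=\Pi_j$, Eq. (4.1) and $\|K_{ij}f\|\le\|\Pi_jf\|$, it gives

$$
\sum_\eta\mu(\eta)\,[f(\eta)-f(\rho_j\eta)]^2\le C\mathcal D(f).\tag{4.7}
$$

For each $\eta$ with $|\eta|\ge2$, choose a proper subset $\eta^-$. If $\eta$ is sparse, delete its last two walls. Otherwise take a root different from $\eta$. In both cases $\eta\setminus\eta^-$ has positive even size, so

$$
\sum_{|\eta|\ge2}\mu(\eta)f(\eta^-)^2\le(\cosh\ell q-1)\|f\|^2\le\tfrac14\|f\|^2.
$$

Equations (4.6) and (4.7) and the triangle inequality now yield

$$
\|f\|\le2\|f\mathbf 1_{|\eta|\le1}\|+C\sqrt{\mathcal D(f)}.\tag{4.8}
$$

Adding a constant to $f$ does not change $\mathcal D(f)$. For even parity we arrange $f(\emptyset)=0$, and Eq. (4.5) follows.

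For odd parity we arrange $\sum_xf(\{x\})=0$. If $x'-x\ge\ell/8$, there are at least $\ell/16$ sparse configurations $\{x<y<x'\}$. Each has $\mu$-probability at least $c\ell^{-3}$, and its two deletions are $\{x\}$ and $\{x'\}$. Equation (4.6) therefore gives

$$
\ell^{-2}\sum_{|x-x'|\ge\ell/8}[f(\{x\})-f(\{x'\})]^2\le C\mathcal D(f).
$$

For any two bonds, at least $\ell/4$ bonds are at distance at least $\ell/8$ from both. Passing through these intermediate bonds removes the restriction on $|x-x'|$, at the cost of a constant factor. Hence

$$
\|f\mathbf 1_{|\eta|=1}\|^2\le\ell^{-1}\sum_xf(\{x\})^2\le C\mathcal D(f),
$$

and Eq. (4.8) again gives Eq. (4.5).

We next replace the projections by the actual dynamics. A *round* runs $L_1,L_2,L_3,L_1,L_2$ in this order. The third stage lasts between $10\ell$ and $11\ell$, and each other stage lasts at least $\ell$. Write its operator as $V=B_1B_2PB_1'B_2'$, and put

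$$
g=B_1'B_2'f,\qquad \Delta=\|f\|^2-\|Vf\|^2.
$$

Each factor of $V$ lowers the squared norm by at most $\Delta$. If a factor $B$ belonging to $L_i$ acts on a function $h$, Eq. (4.2) gives

$$
\|h-\Pi_ih\|^2\le\tfrac43\Delta,\qquad \|h-Bh\|\le\tfrac32\|h-\Pi_ih\|.
$$

Consequently $\|f-g\|$, $\|f-\Pi_jf\|$ and $\|Pg-\Pi_iPg\|$ are at most $C\sqrt\Delta$ for all $i$ and $j$.

The expression $|h|_i=(\|h\|^2-\|\Pi_iPh\|^2)^{1/2}$ is a seminorm bounded by $\|h\|$. We have

$$
|g|_i^2=\|g\|^2-\|Pg\|^2+\|Pg-\Pi_iPg\|^2\le C\Delta,
$$

and hence $|\Pi_jf|_i^2\le C\Delta$. It follows that

$$
\|f\|^2-\|K_{ij}f\|^2=\|f-\Pi_jf\|^2+|\Pi_jf|_i^2\le C\Delta.
$$

Combining this with Eq. (4.5), we obtain

$$
\|Vf\|\le[1-c(rq)^2]\,\|f\|\qquad\text{for } f \text{ of mean zero}.\tag{4.9}
$$

### 4.5 Relaxation of the whole ring

Let $N\ge2\ell$ be a multiple of $\ell$. For $n=0,1$, freezing the spins on the grid $n\ell/2+\ell\mathbb Z$ cuts the ring into conditionally independent blocks. Let $E_n$ be the conditional expectation given these spins, and let $E$ be the expectation under $\pi_N$.

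The spins of both grids form an Ising ring with parameter $\theta'=\theta^{\ell/2}\le e^{-1/8}$. Given one grid, the spins of the other are independent. Each has conditional mean $\gamma/2$ times the sum of its two neighbours, where

$$
\gamma=\frac{2\theta'}{1+\theta'^2}\le1-c.
$$

Changing one given spin changes two conditional laws, each by $\gamma/2$ in total variation. On functions of grid 0, the self-adjoint operator $E_0E_1E_0$ therefore contracts Lipschitz constants for the Hamming distance by $\gamma^2$. Applying this to an eigenfunction, as in Theorem 13.1 of Ref. [15], gives

$$
\|E_0E_1-E\|=\|E_1E_0-E\|\le\gamma.\tag{4.10}
$$

We now define the dynamics. Let $\varepsilon=(n,m)$, with $n\in\{0,1\}$ and $m\in\{\pm1,\pm2,\pm3\}$. Put $t_1=C_1\ell/(rq)^2$, where $C_1$ is a large absolute constant.

1. In state $(n,m)$, every block of grid $n$ evolves with $L_m$, where $L_{-m}=L_m^*$.
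2. The label $m$ jumps to each other value at rate $1/\ell$.
3. The label $n$ flips at rate $1/t_1$.

Conditions (a) and (b) hold with uniform $\nu$. Equation (2.2) holds with $-(n,m)=(n,-m)$.

Since $\varepsilon$ ignores the spins, we may condition on its path. Let $U_t$ be the resulting evolution operator of the spins. Whatever the past, a time interval of length $20\ell$ contains a round with probability at least $c$. For large $C_1$, an interval of length $t_1$ therefore contains at least $cC_1/(rq)^2$ rounds with probability at least $3/4$.

While $n$ is fixed, every stage is a contraction that commutes with $E_n$ and fixes its range. Equation (4.9) holds in each of the independent blocks, and so it holds for their product on the kernel of $E_n$. After that many rounds, the evolution operator is therefore within $e^{-cC_1}\le(1-\gamma)/4$ of $E_n$.

With probability at least $c$, the label $n$ flips exactly once in $[0,3t_1]$, it does so in the middle third, and both outer thirds contain enough rounds. On this event Eq. (4.10) gives

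$$
\|U_{3t_1}-E\|\le\frac{1+\gamma}{2}.
$$

The norm $\|U_t-E\|$ never exceeds one and is submultiplicative over successive time intervals. From any initial $\varepsilon$, its mean is thus at most $Ce^{-ct/t_1}$.

Finally, let $f(\sigma,\varepsilon)$ have mean zero, and write $f=(f-Ef)+Ef$. Since $\varepsilon$ has twelve values, the last bound shows that the first part decays under $e^{t\mathcal L}$ at least as fast as $Ce^{-ct/t_1}\|f\|$. The second part depends only on $\varepsilon$ and obeys the same bound. Hence

$$
\tau_N\le Ct_1\le C\xi^3/r^2,
$$

which proves part (ii).

## 5. Summary and Discussion

For the class of dynamics in §2.2, we have determined the optimal $L^2$ relaxation time of the Ising chain in the thermodynamic limit, up to absolute constants, for every range $R$ and every $\xi\ge1$. Within this class, an unbounded gain over Glauber dynamics requires both the violation of DBC and a range much larger than $\xi^{1/2}$. The ballistic time $\xi$ requires a range of at least order $\xi$.

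The lower bound does not contradict the fast relaxation of the magnetization density found in Ref. [9]. That observable is the mode $k=0$, whereas the slow observables of §3.4 are amplitudes $|\hat\sigma_k|$ with $0<k\lesssim1/\xi$. No choice of flip rates of fixed range, of the switching rule, or of the number of global auxiliary states accelerates all of these amplitudes by an unbounded factor.

The limit $N\to\infty$ is taken at fixed temperature and period, so the lower bound does not address rings whose size is comparable to $\xi$. Auxiliary variables attached to individual sites, simultaneous flips of several spins, and rates that grow with $\xi$ are also outside the class.

In our construction the auxiliary variable serves only as a clock that alternates between rules. We have not determined whether the order $\xi^3/R^2$ can be reached with a single auxiliary spin, or with none.
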